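\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\case}[1]{\medskip\noindent{\bf #1.}}

\title{Normal Forms for Homogeneous Control-Affine Systems\\
with One Control in Dimensions Two and Three:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clelland, Moseley and Wilkens found local normal forms for homogeneous, strictly affine control systems with one control and a positive definite quadratic cost. Their systems have either two states, or three states and a bracket-generating or almost bracket-generating distribution. We prove this classification using only the Frobenius theorem, one Jacobi identity, and a few explicit brackets. The classification holds up to isometry once a scale factor omitted from two of the published normal forms is restored. The proof also decides which normal forms are isometric, and shows that the arbitrary function occurring in those two forms can be set equal to zero.
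\end{abstract}

\section{Introduction}

In~\cite{CMW13}, Clelland, Moseley and Wilkens classified the homogeneous \emph{point-affine distributions} of rank one with metric structure on manifolds $M$ of dimension $n=2$ or $3$. Such a distribution is a field of affine lines $\F=v_1+\spn(v_2)\subset TM$ with a distinguished section $v_1$, the \emph{drift}. It records the admissible velocities of the control system
\[
\dot m=v_1(m)+u\,v_2(m),\qquad m\in M,\quad u\in\mathbb R.
\]
The metric structure is a positive definite quadratic cost
\[
Q(v_1+uv_2)=\tfrac12\,G u^2,
\]
where $G$ is a positive function. All objects are smooth.

A \emph{point-affine equivalence} is a diffeomorphism that preserves $\F$ and the drift; it is an \emph{isometry} if it also preserves $Q$. We call $(\F,Q)$ \emph{locally homogeneous} if any point can be carried to any other by an isometry between neighborhoods of the two points. This includes the homogeneous structures of~\cite{CMW13}, which have a transitive symmetry group.

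We always assume that $\F$ is \emph{strictly affine}, meaning that $v_1$ and $v_2$ are pointwise independent. When $n=3$ we also assume that
\begin{equation}\label{spanning}
\text{the sections of $\F$ and their iterated brackets span $TM$.}
\end{equation}
Condition~\eqref{spanning} holds when $\F$ is bracket-generating or almost bracket-generating in the sense of~\cite{CMW09}, that is, when adjoining all brackets to $\F$ produces either $TM$ or a field of affine hyperplanes that miss the origin. The further hypothesis of constant type made in~\cite{CMW13} will not be needed.

The classification~\cite[Theorems~2.2 and~2.3]{CMW13} consists of two families for $n=2$ and six for $n=3$. Its proof starts from the coordinate normal forms of~\cite{CMW09}, which were obtained by Cartan's method of equivalence and contain arbitrary functions. For each of them, homogeneity is written as a system of PDEs. The system is solved, and the solutions are simplified by successive coordinate changes. In the hardest case this involves generating functions for the coordinate changes, a Schwarzian equation, and two nonlinear second-order PDEs.

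The present paper proves the classification without the normal forms of~\cite{CMW09} and without constructing any coordinates. The drift, the unit control field and (for $n=3$) their bracket form a framing with constant structure functions, and these constants determine the structure locally. One Jacobi identity restricts the constants. It then remains only to check, by differentiation, that the listed families realize every possibility. The results are Theorems~\ref{thm2} and~\ref{thm3}. They give the classification up to isometry, for which a scale factor has to be restored in two of the published families; the published statement about point-affine equivalence follows unchanged (Remark~\ref{rem-factor}). As a by-product, the function $F_{20}$ in those two families can be normalized, as was conjectured in~\cite[Appendix~A.2]{CMW13}.

The ingredients are not new. The normal forms, the canonical framing and the constancy of its structure functions all come from~\cite{CMW13}. A dual form of our Jacobi relations also appears in the appendix of that paper, as a step in solving the PDEs of one case. Lemma~\ref{lem-frames} is classical, and its proof is Cartan's technique of the graph (see, e.g.,~\cite{Gardner89,Warner83}). The closest model for our argument is the classification of left-invariant sub-Riemannian structures in dimension three by Agrachev and Barilari~\cite{AB12}, who likewise divide into cases according to the structure constants of a canonical frame; see also~\cite{FG96}. Biggs and Remsing reduce local equivalence of invariant control systems to isomorphism of Lie algebras~\cite{BR15}, and classify such systems on three-dimensional groups under detached feedback equivalence~\cite{BR14}. Falbel, Mion-Mouton and Veloso~\cite{FMV24} classify invariant pairs of line fields spanning a contact distribution. The last two classifications retain neither a distinguished drift vector nor a cost. We know of no earlier proof of the theorems of~\cite{CMW13} other than the original one.

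\section{Normal forms for homogeneous structures}\label{sec-normal}

Given $(\F,Q)$, set
\[
X=v_1,\qquad Y=\pm G^{-1/2}v_2,\qquad Z=[Y,X].
\]
The \emph{unit control field} $Y$ is characterized up to sign by $Q(X+uY)=\frac12u^2$. We work on a connected open set on which a sign has been chosen. On such sets, the isometries are exactly the diffeomorphisms that preserve $X$ and preserve $Y$ up to sign.

The \emph{structure functions} of a framing $(e_1,\dots,e_n)$ are the coefficients in $[e_i,e_j]=\sum_k c_{ij}^ke_k$.

\begin{Lemma}\label{lem-constant}
If $(\F,Q)$ is locally homogeneous, then $(X,Y)$ for $n=2$, and $(X,Y,Z)$ for $n=3$, is a framing with constant structure functions.
\end{Lemma}

\begin{proof}
Any two points are related by a local diffeomorphism that takes $(X,Y,Z)$ to $(X,Y,Z)$ or to $(X,-Y,-Z)$. So if $n=3$ and $Z$ lay in $\spn(X,Y)$ at one point, it would do so at every point. The plane field $\spn(X,Y)\supset\F$ would then be involutive, contrary to~\eqref{spanning}. Thus we have a framing in both dimensions. The same local diffeomorphisms show that each structure function has constant absolute value. Being continuous, it is constant.
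\end{proof}

\begin{Lemma}\label{lem-frames}
Let $(e_i)$ and $(e_i')$ be framings of $n$-manifolds $M$ and $M'$ with the same constant structure functions. For any $m\in M$ and $m'\in M'$ there is a diffeomorphism $\phi$ between neighborhoods of these points with $\phi(m)=m'$ and $\phi_*e_i=e_i'$ for all $i$.
\end{Lemma}

\begin{proof}
The fields $\hat e_i=(e_i,e_i')$ on $M\times M'$ are independent and satisfy $[\hat e_i,\hat e_j]=\sum_k c_{ij}^k\hat e_k$. By the Frobenius theorem, they are tangent to an $n$-dimensional submanifold through $(m,m')$. Its projections to $M$ and $M'$ take the framing $(\hat e_i)$ to $(e_i)$ and $(e_i')$, so both are local diffeomorphisms. Let $\phi$ be a local inverse of the first, followed by the second.
\end{proof}

To put a locally homogeneous structure in normal form, it therefore suffices to exhibit a normal form with the same structure constants. We do so case by case, keeping the labels and parameter names of~\cite{CMW13}, and writing $(x,y,z)$ for the coordinates $(x^1,x^2,x^3)$ used there. Whenever $G$ is a positive constant $g_0$, we put $k=g_0^{-1/2}$.

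\subsection{Two states and one control}

By Lemma~\ref{lem-constant}, $[Y,X]=aX+bY$ for constants $a$, $b$. Reversing $Y$ changes the sign of $a$ and fixes $b$, so we may assume $a\ge0$.

\case{Case 1.1} $a=0$. Take
\[
v_1=\partial_x,\qquad v_2=\partial_y,\qquad G=e^{2c_1x}.
\]
Then $Y=e^{-c_1x}\partial_y$ and $[Y,X]=c_1Y$. The constants match for $c_1=b$.

\case{Case 1.2} $a>0$. On $y\ne0$, take
\[
v_1=y(\partial_x+j_0\partial_y),\qquad v_2=y\partial_y,\qquad G=g_0.
\]
Then $Y=kv_2$ and $[Y,X]=ky\partial_x=kX-j_0Y$. The constants match for $k=a$, $j_0=-b$.

\subsection{Three states and one control}

By Lemma~\ref{lem-constant}, there are constants such that
\[
[X,Z]=\alpha'X+\beta Y+pZ,\qquad [Y,Z]=\gamma X+\alpha Y+qZ.
\]
Since $[[X,Y],Z]=0$, the Jacobi identity says that $[X,[Y,Z]]=[Y,[X,Z]]$, or
\[
-\alpha Z+q(\alpha'X+\beta Y+pZ)=\alpha'Z+p(\gamma X+\alpha Y+qZ).
\]
The coefficients of $Z$ give $\alpha'=-\alpha$, and those of $X$ and $Y$ give two further relations. Hence
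\begin{gather}
[Y,X]=Z,\qquad [X,Z]=-\alpha X+\beta Y+pZ,\qquad [Y,Z]=\gamma X+\alpha Y+qZ,\label{brackets}\\
p\gamma+q\alpha=0,\qquad q\beta=p\alpha.\label{jacobi}
\end{gather}
Reversing $Y$ changes the signs of $\alpha$ and $q$ and fixes $\beta$, $\gamma$, $p$.

\case{Case 2.1} $\gamma=\alpha=0$. Here~\eqref{jacobi} reduces to $q\beta=0$, which leaves two subcases.

\case{Case 2.1.1} $q=0$, so that $[X,Z]=\beta Y+pZ$ and $[Y,Z]=0$. Take
\[
v_1=\partial_x+z\partial_y+(c_2y+c_3z)\partial_z,\qquad v_2=\partial_z,\qquad G=1.
\]
Then $Y=\partial_z$ and $Z=\partial_y+c_3\partial_z$ complete $X=v_1$ to a framing, and
\[
[X,Z]=-c_2Y-c_3Z,\qquad [Y,Z]=0.
\]
The constants match for $c_2=-\beta$, $c_3=-p$.

\case{Case 2.1.2} $q\neq0$, so that $[X,Z]=pZ$ and $[Y,Z]=qZ$. On $z\ne0$, take
\[
v_1=\partial_x+z\partial_y+c_3z\partial_z,\qquad v_2=\partial_z,\qquad G=(c_1z)^{-2},\qquad c_1\ne0.
\]
Then $Y=c_1z\partial_z$ and $Z=c_1z\partial_y$ complete $X=v_1$ to a framing, and
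\[
[X,Z]=c_3Z,\qquad [Y,Z]=c_1Z.
\]
The constants match for $c_1=q$, $c_3=p$.

\case{Case 2.2} $\gamma=0$, $\alpha\ne0$. We may assume $\alpha>0$. By~\eqref{jacobi}, $q=p=0$, so that $[X,Z]=-\alpha X+\beta Y$ and $[Y,Z]=\alpha Y$. On $y\neq0$, take
\[
v_1=y\partial_x+z\partial_y+\frac{3z^2}{2y}\partial_z+c_1y\partial_z,\qquad v_2=y\partial_z,\qquad G=g_0.
\]
The bracket $E=[v_2,v_1]=y\partial_y+2z\partial_z$ completes $v_1$, $v_2$ to a framing. The operator $[E,\cdot\,]$ fixes each of the first three terms of $v_1$ and sends $v_2$ to $-v_2$, so $[E,v_1]=v_1-2c_1v_2$. With $Y=kv_2$ and $Z=kE$ we get
\[
[X,Z]=-kX+2c_1Y,\qquad [Y,Z]=kY.
\]
The constants match for $k=\alpha$, $c_1=\beta/2$.

\case{Case 2.3} $\gamma\ne0$. Make the constant change of framing
\[
U=X+\frac{\alpha}{\gamma}Y,\qquad V=|\gamma|^{-1/2}Y,\qquad W=[V,U]=|\gamma|^{-1/2}Z.
\]
Then $[V,W]=\sigma U+\mu W$, with $\sigma=\sgn\gamma$ and $\mu$ constant. The derivation of~\eqref{brackets} and~\eqref{jacobi} applies equally to $(U,V,W)$, with $(\alpha,\gamma,q)$ replaced by $(0,\sigma,\mu)$. It shows that, for some constant $\delta$,
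\begin{equation}\label{UVW}
[V,U]=W,\qquad [U,W]=\delta V,\qquad [V,W]=\sigma U+\mu W,\qquad \mu\delta=0.
\end{equation}
The structure $(\F,Q)$ is recovered from $U$ and $V$ by
\begin{equation}\label{recover}
v_1=U+c_1V,\qquad v_2=\pm V,\qquad G=g_0,
\end{equation}
where $c_1=-\sigma\alpha|\gamma|^{-1/2}$ and $g_0=1/|\gamma|$. So by Lemma~\ref{lem-frames} it suffices to realize~\eqref{UVW} in coordinates. We use
\[
U=\partial_x,\qquad V=\rho D,\qquad D=z\partial_x+\partial_y+H\partial_z,
\]
with the following functions $\rho$ and $H$.

\case{Case 2.3.1} $\delta=0$. Take $\rho=1$ and $H=\epsilon(x+c_2z)$, where $\epsilon=\pm1$. Then $W=-\epsilon\partial_z$ completes $U$, $V$ to a framing, and
\[
[U,W]=0,\qquad [V,W]=\epsilon\partial_x+c_2\partial_z=\epsilon U-\epsilon c_2W.
\]
The constants match for $\epsilon=\sigma$, $c_2=-\sigma\mu$.

\case{Cases 2.3.2 and 2.3.3} $\delta\ne0$, so that $\mu=0$. Put $\kappa=\sgn\delta$. Let $c_3\neq0$ and $c_4$ be constants, let $\epsilon=\sgn c_3$, and let $F_{20}(y)$ be any function. Set
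\[
P=c_3z^2+\kappa c_4,\qquad
(C,S)=\begin{cases}(\cos c_3x,\ \sin c_3x),&\kappa=1\quad\text{(Case 2.3.2)},\\
(\cosh c_3x,\ -\sinh c_3x),&\kappa=-1\quad\text{(Case 2.3.3)}.\end{cases}
\]
On the set where $P>0$ and $C\ne0$, take
\begin{equation}\label{rhoH}
\rho=\frac{C}{\sqrt{\epsilon c_3P}},\qquad H=P\,\frac SC+F_{20}(y)\sqrt P.
\end{equation}
The short calculation in Appendix~\ref{app} shows that $(U,V,W)$ is a framing with
\begin{equation}\label{trig}
[U,W]=\kappa c_3^2\,V,\qquad [V,W]=\epsilon\kappa\,U.
\end{equation}
The constants match for $c_3=\kappa\sigma\sqrt{|\delta|}$. We are free to choose $F_{20}=0$ and $c_4=\kappa$, and then the domain contains the origin.

\medskip
These cases exhaust the possibilities. Conversely, every normal form above has constant structure functions for all admissible values of its parameters. It is therefore locally homogeneous, by Lemma~\ref{lem-frames} with $M'=M$. We have proved the following two theorems.

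\begin{Theorem}\label{thm2}
Let $\F$ be a strictly affine point-affine distribution of rank $1$ on a surface, and let $Q$ be a positive definite quadratic cost. If $(\F,Q)$ is locally homogeneous, then near each point it is isometric to
\[
\F=v_1+\spn(v_2),\qquad Q(v_1+uv_2)=\tfrac12Gu^2,
\]
for one of the triples
\begin{alignat*}{4}
&(1.1)\quad&&v_1=\partial_x,\qquad&&v_2=\partial_y,\qquad&&G=e^{2c_1x};\\
&(1.2)\quad&&v_1=y(\partial_x+j_0\partial_y),\qquad&&v_2=y\partial_y,\qquad&&G=g_0\quad(y\ne0).
\end{alignat*}
Here $c_1$, $j_0$ and $g_0>0$ are constants. Each of these structures is locally homogeneous.
\end{Theorem}

\begin{Theorem}\label{thm3}
Let $\F$ be a strictly affine point-affine distribution of rank $1$ on a $3$-manifold, and let $Q$ be a positive definite quadratic cost. Assume~\eqref{spanning}, as is the case when $\F$ is bracket-generating or almost bracket-generating. If $(\F,Q)$ is locally homogeneous, then near each point it is isometric to
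\[
\F=v_1+\spn(v_2),\qquad Q(v_1+uv_2)=\tfrac12Gu^2,
\]
where either $(v_1,v_2,G)$ is one of
\begin{alignat*}{4}
&(2.1.1)\quad&&v_1=\partial_x+z\partial_y+(c_2y+c_3z)\partial_z,\quad&&v_2=\partial_z,\quad&&G=1;\\
&(2.1.2)\quad&&v_1=\partial_x+z\partial_y+c_3z\partial_z,\quad&&v_2=\partial_z,\quad&&G=(c_1z)^{-2}\quad(c_1z\ne0);\\
&(2.2)\quad&&v_1=y\partial_x+z\partial_y+\Bigl(\frac{3z^2}{2y^2}+c_1\Bigr)y\partial_z,\quad&&v_2=y\partial_z,\quad&&G=g_0\quad(y\ne0);
\end{alignat*}
or else
\[
v_1=\partial_x+c_1\rho D,\qquad v_2=\epsilon\rho D,\qquad G=g_0,\qquad D=z\partial_x+\partial_y+H\partial_z,
\]
with $(\rho,H)$ one of
\begin{alignat*}{3}
&(2.3.1)\quad&&\rho=1,\quad&&H=\epsilon(x+c_2z);\\
&(2.3.2)\quad&&\rho=\frac{\cos c_3x}{\sqrt{\epsilon c_3(c_3z^2+c_4)}},\quad&&H=(c_3z^2+c_4)\tan c_3x+F_{20}(y)\sqrt{c_3z^2+c_4};\\
&(2.3.3)\quad&&\rho=\frac{\cosh c_3x}{\sqrt{\epsilon c_3(c_3z^2-c_4)}},\quad&&H=(c_4-c_3z^2)\tanh c_3x+F_{20}(y)\sqrt{c_3z^2-c_4}.
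\end{alignat*}
Here the $c_i$ and $g_0>0$ are constants and $\epsilon=\pm1$. In the last two families $c_3\ne0$, $\epsilon=\sgn c_3$, $F_{20}$ is a function, and the domain is the set where the radicands are positive and $\rho\ne0$. Each of these structures is locally homogeneous.
\end{Theorem}

\begin{Remark}\label{rem-factor}
The lists agree with those of~\cite[Theorems~2.2 and~2.3]{CMW13}, except that (2.3.2) and (2.3.3) are printed there with $v_2=\epsilon D$. The factor $|\rho|=|H_x|^{-1/2}$ is present in the framing used for Case~2.3 in the body of~\cite{CMW13}, but not in the theorem. Deleting it changes neither $\F$ nor the drift. Hence the printed list is complete up to point-affine equivalence, which is the relation named in that theorem.

If the cost is to be preserved as well, the factor is necessary. Indeed, for a nowhere zero function $f$,
\[
[fY,[fY,X]]\equiv f^2[Y,Z]\equiv f^2\gamma X \mod Y,\ Z.
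\]
So for $v_2=\epsilon D$ and $G=g_0$, the structure function $\gamma$ equals $\pm1/(g_0\rho^2)$. This is not constant on any open set, and by Lemma~\ref{lem-constant} such a structure is nowhere locally homogeneous.
\end{Remark}

\section{Isometry problem for the normal forms}

The same constants decide when two normal forms describe the same structure.

\begin{Corollary}\label{cor}
Two of the structures listed in Theorems~\ref{thm2} and~\ref{thm3} are locally isometric if and only if they have the same label and agree in the following data:
\[
\begin{array}{ll@{\qquad\qquad}ll}
(1.1)&c_1; &(2.2)&c_1,\ g_0;\\
(1.2)&j_0,\ g_0; &(2.3.1)&\epsilon,\ g_0,\ \pm(c_1,c_2);\\
(2.1.1)&c_2,\ c_3; &(2.3.2)&|c_1|,\ c_3,\ g_0;\\
(2.1.2)&|c_1|,\ c_3; &(2.3.3)&|c_1|,\ c_3,\ g_0.
\end{array}
\]
\end{Corollary}

\begin{proof}
By Lemma~\ref{lem-frames} and the description of isometries that opens Section~\ref{sec-normal}, two normal forms are locally isometric exactly when their structure constants agree for some choice of the signs of $Y$. In Case~2.3, equations~\eqref{UVW} and~\eqref{recover} with $Y=kV$ give
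\[
(\alpha,\beta,\gamma,p,q)=\bigl(-\sigma kc_1,\ \delta-\sigma c_1^2,\ \sigma k^2,\ c_1\mu,\ k\mu\bigr).
\]
Thus the structure constants and $(k,\sigma,c_1,\mu,\delta)$ determine each other, and reversing $Y$ amounts to reversing $(c_1,\mu)$. The sign of $\delta$ separates the three families. We have $(\sigma,\mu)=(\epsilon,-\epsilon c_2)$ in the first, and $(\sigma,\mu,\delta)=(\kappa\sgn c_3,\,0,\,\kappa c_3^2)$ in the other two. This gives the last three entries.

The remaining entries are read off from the constants computed in Section~\ref{sec-normal}. Reversing $Y$ has no effect in Cases~1.1 and~2.1.1, and it reverses $c_1$ in Case~2.1.2. In Cases~1.2 and~2.2 the sign of $Y$ is fixed by $a>0$ and $\alpha>0$, respectively.
\end{proof}

In~\cite[Appendix~A.2]{CMW13} it was conjectured that the remaining freedom in the choice of coordinates suffices to normalize $F_{20}$. Neither $F_{20}$ nor $c_4$ occurs in Corollary~\ref{cor}. So a change of coordinates makes $F_{20}=0$ while keeping all the constants, and one may further arrange $c_4=1$ in (2.3.2) and $c_4=-1$ in (2.3.3).

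\section{Conclusion}

The proof is short because a single control with a quadratic cost leaves no freedom in the framing beyond a sign. Under the hypotheses of Theorem~\ref{thm3}, the local isometry classes are the solutions $(\alpha,\beta,\gamma,p,q)\in\mathbb R^5$ of the two quadratic equations~\eqref{jacobi}, modulo $(\alpha,q)\mapsto(-\alpha,-q)$. The six families partition this set. The argument does not address non-homogeneous structures, for which functional invariants occur~\cite{CMW09}. For the optimal trajectories of the homogeneous examples we refer to~\cite[Section~3]{CMW13}.

\appendix
\section{Brackets for Cases 2.3.2 and 2.3.3}\label{app}

Here we verify~\eqref{trig}, for arbitrary $c_4$ and $F_{20}$. For both values of $\kappa$, the functions $C(x)$ and $S(x)$ satisfy
\[
C'=-c_3S,\qquad S'=\kappa c_3C,\qquad \kappa C^2+S^2=\kappa.
\]
Put $r=\sqrt P$, so that $r_z=c_3z/r$, and let
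\[
A=\frac1r(z\partial_x+\partial_y)+F_{20}(y)\partial_z,\qquad B=r\partial_z.
\]
The fields $A$ and $B$ commute with $U=\partial_x$ and complete it to a framing. Moreover,
\[
[A,B]=F_{20}r_z\partial_z+\frac{r_z}{r}(z\partial_x+\partial_y)-\partial_x=r_zA-U.
\]
By~\eqref{rhoH},
\[
V=\rho D=|c_3|^{-1/2}(CA+SB),\qquad W=[V,U]=c_3|c_3|^{-1/2}(SA-\kappa CB).
\]
Since $\kappa C^2+S^2\ne0$, the fields $U$, $V$, $W$ form a framing. Differentiating the coefficients of $W$ with respect to $x$ gives $[U,W]=\kappa c_3^2V$. Finally, $A(x)=z/r$ and $B(x)=0$, so
\begin{align*}
\epsilon[V,W]&=[CA+SB,\ SA-\kappa CB]\\
&=-(\kappa C^2+S^2)[A,B]+\frac zr\bigl((CS'-SC')A-(\kappa CC'+SS')B\bigr)\\
&=-\kappa(r_zA-U)+\kappa\,\frac{c_3z}{r}A=\kappa U.
\end{align*}

\end{document}
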